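# The Scaled and Projected Kernel Density Estimator Is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled and projected kernel density estimator (SPKDE) of Vandermeulen and Scott was designed for robustness, and its definition contains no sparsity penalty. We ask how many of its $n$ weights are nonzero. For the Gaussian kernel with bandwidth $\sigma$, we show that with high probability at most $\sigma^{-3d/2}$ weights are nonzero in dimension $d\ge2$, and at most $\sigma^{-4/3}$ in dimension one, up to powers of $\log n$. At least a constant times $\min\{\sigma^{-4d/3},n/\log n\}$ are nonzero, so the exponent $4/3$ is exact. The randomness of the sample is essential: data laid out on a grid according to the same density can require order $\sigma^{-2d}$ kernels. The multivariate bound rests on a Runge phenomenon for Gaussian interpolation that holds for arbitrary nodes in every dimension.

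## 1 Introduction

A kernel density estimator (KDE) built from $n$ observations is a mixture of $n$ kernels, so evaluating it requires the whole sample. Vandermeulen & Scott [1] made the KDE robust to contamination by multiplying it by a constant $\beta>1$ and projecting it, in $L^2$, onto the set of weighted KDEs. For a sample from $f$, their SPKDE converges to $\max\{\beta f-\alpha_*,0\}$, where $\alpha_*>0$ makes this a pdf.

We study the number $N$ of observations that receive nonzero weight. When $\beta=1$ all of them do. For $\beta>1$ the limit suggests that the SPKDE retains the observations in $\{\beta f>\alpha_*\}$, which form a fixed fraction of the sample. In fact the Gaussian SPKDE can retain far fewer. Up to logarithmic factors we prove that

$$\min\{n,\sigma^{-4d/3}\}\ \lesssim\ N\ \lesssim\ \begin{cases}\sigma^{-4/3},&d=1,\\ \sigma^{-3d/2},&d\ge2.\end{cases}$$

On the line, with the usual bandwidth $n^{-1/5}$, the estimator has $n^{4/15+o(1)}$ components.

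Sparse KDEs are normally constructed on purpose [2, 3]. Sparsity without a penalty is known for the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy & Wu [4] proved it on the line, and Han, Shen & Wu [5] treat all dimensions. Jiang [6] handles a randomly reweighted version by a change of variables, a device we also use.

The closest work concerns the scalar Gaussian channel with amplitude constraint $A$. Dytso et al. [7] bounded the number of atoms of the optimal input by $O(A^2)$, and Abbott & Machta [8] predicted order $A^{4/3}$. Firdaus, Barletta & Dytso [9] proved the lower bound, and Fan et al. [10] and Li [11] found the exact asymptotics. Our lower bound extends the scheme of [9, 10, 11] to random data in $\mathbb R^d$. The upper bounds in [10, 11] are deterministic and rely on counting sign changes on the line. For the SPKDE no deterministic argument can beat $\sigma^{-2d}$, and for $d\ge2$ there are no sign changes to count. To our knowledge the results below are the first vanishing-bandwidth bounds on $N$, and the method for $d\ge2$ is new.

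We present the optimality conditions, the deterministic obstruction, the two upper bounds, and the lower bound. Except for Proposition 1, results are proved in the appendix.

## 2 Optimality Conditions and the Role of Randomness

Fix $\beta>1$. Let $k_\sigma$ be the Gaussian kernel and $\bar f^n_\sigma$ the KDE of $X_1,\dots,X_n\in\mathbb R^d$. The SPKDE $f^n_{\sigma,\beta}=\sum_iw_ik_\sigma(\cdot,X_i)$ minimizes the $L^2$ distance to $\beta\bar f_\sigma^n$ over probability vectors $w$.

It is convenient to rescale. Let $\gamma_s$ be the $N(0,sI)$ density, let $\gamma=\gamma_1$, and set

$$L=\frac1{\sqrt2\,\sigma},\qquad x_i=LX_i,\qquad P=\frac{L^d}{n}\sum_i\delta_{x_i},\qquad \mu=L^d\sum_iw_i\delta_{x_i}.$$

Let $S=\operatorname{supp}\mu$, so that $N=|S|$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\gamma(x-y)$, with $\|H\|_{\mathcal H}^2=(2\pi)^{-d}\int|\widehat H|^2e^{|\xi|^2/2}d\xi$. For a measure $\tau$ write $\|\tau\|_\gamma=\|\gamma*\tau\|_{\mathcal H}$. The SPKDE minimizes $\|\mu-\beta P\|_\gamma$, so there is a Lagrange multiplier $\alpha$ such that

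$$F:=\gamma*(\mu-\beta P)+\alpha\quad\text{satisfies}\quad F(x_i)\ge0\ \text{ for all } i,\qquad F=0\ \text{ on } S.\tag{1}$$

For a finite set $T$ let $\Gamma_T=[\gamma(x-y)]_{x,y\in T}$. If the points of $T$ are $q$-separated, with $q\le1$, then [13, Corollary 12.4]

$$\text{the smallest eigenvalue of }\Gamma_T\text{ is at least }ce^{-C/q^2}.\tag{2}$$

Here and below $c,C>0$ are independent of $n$ and $\sigma$ and may change from line to line.

Our first result limits what can be deduced from (1) alone. Let $f_{tar}$ and $f_{con}$ be continuous, compactly supported pdfs. Suppose $f_{tar}$ is supported in $[-\frac12,\frac12]^d$ and $f_{con}$ equals its maximum on $[-1,1]^d$. This pair satisfies Assumption A of [1].

**Proposition 1.** *Let $\beta$ be rational. For small $\sigma$ there are datasets of size $\sigma^{-O(1)}$ for which $N\ge c\sigma^{-2d}$, and whose empirical distributions converge to $\beta^{-1}f_{tar}+(1-\beta^{-1})f_{con}$ as $\sigma\to0$.*

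*Proof.* Let $\Lambda=(C_1/L)\mathbb Z^d$. Let $\mu_0$ and $\pi$ be measures on $\Lambda$ with masses $L^d$ and $(\beta-1)L^d$, and with weights proportional to $\lfloor Lf_{tar}(x/L)\rfloor$ and $\lfloor Lf_{con}(x/L)\rfloor$. Then $P=(\mu_0+\pi)/\beta$ comes from a dataset, with repetitions, of the stated size.

Let $\pi'$ give every point of $\Lambda$ the largest weight of $\pi$, and let $a$ be the constant value of $\gamma*\pi'$ on $\Lambda$. On $\Lambda$ the function $F_0=\gamma*(\mu_0-\beta P)+a$ equals $\gamma*(\pi'-\pi)$. It is therefore nonnegative on $\Lambda$ and at most $Ce^{-L^2/9}$ on $\operatorname{supp}\mu_0$. By (1),

$$\|\mu-\mu_0\|_\gamma^2=\int(F-F_0)\,d(\mu-\mu_0)\le\int F_0\,d\mu_0\le CL^de^{-L^2/9}.$$

If $C_1$ is large, (2) shows that the weights of $\mu$ and $\mu_0$ differ by at most $e^{-cL^2}$. But $\mu_0$ has at least $cL^{2d}$ atoms, each of weight at least $L^{-C}$. ∎

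### 2.1 Sampling Model

From now on we make the following assumption.

**Assumption S.** *The $X_i$ are iid from a bounded pdf $f$, and $n^{\delta_0}\le\sigma^{-d}\le n^{1-\delta_0}$ for a fixed $\delta_0>0$.*

We write $\lambda=\log n$. "With high probability" (whp) means with probability tending to one. The *cells* of side $h$ are the half-open cubes of the grid $h\mathbb Z^d$.

**Lemma 1.** *We have $\alpha\to\alpha_*$ in probability. If $f$ is uniformly continuous and $\eta>0$, there is a $C_\eta$ with the following property. When $C_\eta L(\lambda/n)^{1/d}\le h\le1$, whp $|h^{-d}P(Q)-f(x/L)|\le\eta$ for all cells $Q$ of side $h$ and all $x\in Q$.*

## 3 Sparsity of the SPKDE

For $T=\{y_1,\dots,y_m\}$ let $V_T$ be the span of the functions $\gamma(\cdot-y_j)$. Its *Lagrange functions* are the $\ell_j\in V_T$ with $\ell_j(y_i)=\delta_{ij}$. Gaussian interpolation is known to exhibit a Runge phenomenon for particular nodes on the line [12]. The next result shows that, past a certain number of nodes, no arrangement avoids it.

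**Proposition 2.** *Let $A\ge1$ and $1\le K\le A^{1/2}$. If $T$ consists of $m\ge(KA^{3/2})^d$ points of the ball $B(0,A)\subset\mathbb R^d$, then*

$$\det\big[\ell_j\big((1+A^{-1})y_i\big)\big]_{i,j}\ \ge\ \exp\big(m(cK^2-C)\big),$$

*where $c$ and $C$ depend only on $d$.*

Condition (1) expresses the weights of the SPKDE through sums of Lagrange functions over the sample. The weights are bounded, so large Lagrange functions force these sums to cancel with great precision. On a grid this can happen. For a random sample it is unlikely enough to survive a union bound over all possible supports.

**Theorem 1.** *Let $d\ge2$ and let $f$ be uniformly continuous. Then whp $N\le C\sigma^{-3d/2}\log^{d+1}n$.*

### 3.1 The Univariate Case

On the line we can avoid the union bound over supports by comparing the SPKDEs of two samples that differ in a few points. Their difference satisfies the sign condition in the next result.

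**Proposition 3.** *Let $\tau$ be a finitely supported signed measure on $\mathbb R$ and let $G=\gamma*\tau$. Suppose $\tau(\{x\})G(x)\le0$ at all but $k$ atoms. Let $v\ge z+1$, let $r,h>0$, and suppose $\kappa:=(2k+2)h\le1$. Assume that $G$ has a zero in every open subinterval of $[z-1,v+r+1]$ of length $h$, and at least $15r^2+4k+4$ zeros in $(v,v+r]$. Then*

$$|G(z)|\le\|\tau\|_{TV}\exp\big(\kappa(v+r+1-z)-7r^2\big).$$

The resulting bound needs no regularity of $f$ beyond boundedness.

**Theorem 2.** *Let $d=1$. Then whp $N\le C\sigma^{-4/3}\log^3n$.*

### 3.2 Lower Bound

**Theorem 3.** *Let $d\ge1$ and let $f$ be uniformly continuous. Then whp $N\ge c\min\{\sigma^{-4d/3},\,n/\log n\}$.*

Substituting the classical bandwidth into the three theorems gives the following.

**Corollary 1.** *Let $f$ be uniformly continuous and $\sigma\asymp n^{-1/(d+4)}$. Then whp:*

- *$N=n^{4/15+o(1)}$ if $d=1$;*
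- *$N\le n^{3d/(2d+8)+o(1)}=o(n)$ if $2\le d\le7$;*
- *$N\ge cn/\log n$ if $d\ge12$.*

## 4 Conclusion

Scaling a Gaussian KDE by any fixed $\beta>1$ before projecting it compresses the estimate, and at the classical bandwidth the saving is polynomial up to dimension seven. In one dimension the number of retained observations is determined up to logarithms. For $d\ge2$ we have placed the exponent between $4d/3$ and $3d/2$, and its exact value remains open. All results are asymptotic, and we have not tried to optimize the constants or the logarithmic factors.

## Appendix

### Proofs

Throughout, $n$ is large. By Lemma 1 we may assume $\alpha\in[\alpha_*/2,2\alpha_*]$. Then $F$ is entire and

$$|F(s+it)|\le n^2e^{|t|^2/2}\qquad(s,t\in\mathbb R^d).\tag{3}$$

Shifting the contour of integration shows that, for entire $H$,

$$|H(s+it)|\le Me^{b|t|^2-|s-s_0|^2/2W^2}\quad\Longrightarrow\quad|\widehat H(\xi)|\le CMW^de^{-|\xi|^2/4b}.\tag{4}$$

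**Proof of Lemma 1.** Integrating (1) against $\mu$ gives $\alpha=\langle\beta\bar f^n_\sigma-f^n_{\sigma,\beta},f^n_{\sigma,\beta}\rangle_{L^2}$. By [1, Theorem 1], if $f\in L^2$, $\sigma\to0$ and $n\sigma^d\to\infty$, then $f^n_{\sigma,\beta}\to g:=\max\{\beta f-\alpha_*,0\}$ in $L^2$, in probability. Likewise $\bar f^n_\sigma\to f$. Hence $\alpha\to\langle\beta f-g,g\rangle=\alpha_*$.

A uniformly continuous pdf vanishes at infinity, and the oscillation of $f(\cdot/L)$ on a cell tends to zero. By Bernstein's inequality a given cell violates the bound with probability at most $n^{-3}$ if $C_\eta$ is large, even conditionally on one sample point. Apply this to the $O(n)$ cells on which $f(\cdot/L)$ reaches $\eta$, and to the cell of each sample point. All other cells are empty and satisfy the bound. ∎

**Proof of Proposition 2.** Let $t=1+A^{-1}$ and $\Delta(u)=\det[e^{-u|y_i-y_j|^2/2}]$. Since $|tx-y|^2=t|x-y|^2+(t^2-t)|x|^2+(1-t)|y|^2$,

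$$\det[\ell_j(ty_i)]=\frac{\det[\gamma(ty_i-y_j)]}{\det\Gamma_T}=\frac{\Delta(t)}{\Delta(1)}\exp\Big(-\frac{(t-1)^2}2\sum_j|y_j|^2\Big)\ge\frac{\Delta(t)}{\Delta(1)}e^{-m/2}.$$

Fix $u\in[1,2]$. Then $\Delta(u)$ is the Gram determinant in $L^2(d\xi)$ of the functions $v_j=e^{i\xi\cdot y_j}\gamma_u(\xi)^{1/2}$. Let $e_1,\dots,e_m$ be an orthonormal basis of their span, and put

$$E=\frac1m\sum_j\|\xi e_j\|^2,\qquad E'=\frac1m\sum_j\|\nabla e_j\|^2.$$

Jacobi's formula gives $(\log\Delta)'(u)=m\big(E/2u^2-d/2u\big)$.

The operator $D=\nabla+\xi/2u$ satisfies $-D\cdot Dv_j=|y_j|^2v_j$. Also $\operatorname{Re}\langle-D\cdot De,e\rangle=\|\nabla e\|^2-\|\xi e\|^2/4u^2$. Computing the trace of $-D\cdot D$ in the two bases gives

$$E'=\frac1m\sum_j|y_j|^2+\frac E{4u^2}\le A^2+E.$$

For every $b>0$ the harmonic oscillator $-b\nabla^2+|\xi|^2/b$ has eigenvalues $d+2(\nu_1+\dots+\nu_d)$ with $\nu\in\mathbb N_0^d$. The lowest $m$ of them have mean at least $cm^{1/d}$, so $bE'+E/b\ge cm^{1/d}$. Optimizing over $b$ gives $EE'\ge cm^{2/d}\ge cK^2A^3$. Therefore $E\ge c\min\{K^2A,KA^{3/2}\}=cK^2A$. Integrating $(\log\Delta)'$ over $[1,t]$ finishes the proof. ∎

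**Proof of Theorem 1.** Let

$$\Omega=\min\{\delta(n/\lambda)^{1/d}/L,\ L^{4/5}\},\qquad m_*=\lceil(L^{3/2}\lambda)^d\rceil,$$

where $\delta$ is a small constant. Note that $\Omega\ge n^c$.

Lemma 1 implies $\sup|\gamma*P-f(\cdot/L)|\to0$ in probability, and (1) gives $\beta\gamma*P\ge\alpha$ on $S$. So whp $S\subset U:=\{x:f(x/L)\ge\alpha_*/2\beta\}$. Choose $c_0$ so that $f(\cdot/L)\ge\alpha_*/4\beta$ on the $c_0L$-neighborhood $U'$ of $U$. Then $U'\subset B(0,C_0L)$ for some $C_0\ge1$. By Lemma 1, if $\delta$ is small, whp every point of $U'$ is within $1/(100\Omega)$ of a sample point.

*Step 1: a Fekete subset.* Let $T\subset S$ maximize $e^{\Omega^2|T|}\det\Gamma_T$, and let $m=|T|$. Let $D_T(x)$ be the distance in $\mathcal H$ from $\gamma(\cdot-x)$ to $V_T$. Then:

(a) $D_T^2\le e^{-\Omega^2}$ on $S$, because $\det\Gamma_{T\cup\{x\}}=D_T(x)^2\det\Gamma_T$ for $x\notin T$.

(b) All entries of $\Gamma_T^{-1}$ have modulus at most $e^{\Omega^2}$. Indeed, this matrix is positive definite with diagonal entries $\det\Gamma_{T\setminus\{y_j\}}/\det\Gamma_T$.

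(c) $|\ell_j|\le1$ on $S$. By Cramer's rule and the Cauchy–Schwarz inequality for Gram determinants, $\ell_j(x)^2\le\det\Gamma_{T\cup\{x\}\setminus\{y_j\}}/\det\Gamma_T$ for $x\notin T$.

*Step 2: the sample controls $V_T$.* Let $\mathcal L$ be the list of functionals $H\mapsto H(y)$ for $y\in T$, and $H\mapsto\partial_lH(x_i)$ for $x_i\in U'\setminus T$ and $l\le d$. We claim that if $H\in V_T$ and all these functionals have modulus at most $1$ at $H$, then $\|H\|_\infty\le n^2$.

By (b), $H=\gamma*\pi$ with $\pi$ supported on $T$ and $\|\pi\|_{TV}\le n^2e^{\Omega^2}$. Hence $|H|$ and $|\nabla H|$ are at most $1$ at distance $c_0L/2$ or more from $U$. Also, the part of $H$ with frequencies $|\xi|>2\Omega$ has gradient and Hessian of norm at most $1$.

Suppose $M=\sup|\nabla H|\ge2$, and let $\nabla H(v)=Me$ with $|e|=1$. Bernstein's inequality for band-limited functions bounds the Hessian by $2\Omega(M+1)+1\le4\Omega M$. So $|\nabla H-Me|\le M/2$ on the ball $B(v,1/8\Omega)$, which lies in $U'$. Choose sample points $x_\pm$ within $1/(100\Omega)$ of $v\pm e/(10\Omega)$. If one of them is not in $T$, then $M/2\le\sqrt d$. If both are in $T$, then

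$$2\ge H(x_+)-H(x_-)\ge(0.18-0.11)M/\Omega.$$

In all cases $M\le C\Omega$. Thus $\|H\|_\infty\le CL\Omega\le n^2$, as claimed.

*Step 3: whp $m<m_*$.* Suppose $m\ge m_*$. By Proposition 2 with $A=C_0L$, there are $m$ point evaluations whose determinant on the basis $(\ell_j)$ is at least $e^{cm\lambda^2}$. By Step 2 and duality, each point evaluation on $V_T$ lies in $n^2$ times the convex hull of $\pm\mathcal L$. By multilinearity, some $m$ members of $\mathcal L$ have determinant of modulus at least $n^{-2m}e^{cm\lambda^2}$.

Evaluations on $T$ are coordinate functionals for this basis. So, after decreasing $c$, there are a set $B$ of pairs $(i,l)$ with $x_i\in U'\setminus T$ and a set $J$ of indices, with $1\le|B|=|J|\le m$, such that

$$\big|\det[\partial_l\ell_j(x_i)]_{(i,l)\in B,\,j\in J}\big|\ge e^{cm\lambda^2}.\tag{5}$$

This is the Jacobian of the map $\Phi$ sending the coordinates $(x_{i,l})_{(i,l)\in B}$ to $\big(\sum_{i=1}^n\ell_j(x_i)\big)_{j\in J}$.

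On the other hand, applying $\Gamma_T^{-1}$ to the equations $F=0$ on $T$ gives

$$\frac{\beta L^d}n\sum_{i=1}^n\ell_j(x_i)=\int\ell_j\,d\mu+\alpha(\Gamma_T^{-1}\mathbf 1)_j.$$

By (c) the integral has modulus at most $L^d$. Round $\alpha$ to a point $a$ of a grid of mesh $e^{-\Omega^2}/n$. By (b), the value of $\Phi$ then lies in a cube of side $4n$ determined by $T$ and $a$.

Now fix the index set of $T$, together with $B$, $J$ and $a$. Fix all sample coordinates outside $B$, in such a way that $T\subset U$ and (b) holds. We bound the volume of the set of values of the remaining coordinates for which the points involved lie in $U'$, (5) holds, and $\Phi$ lies in its cube.

Truncating the exponential series at order $n^4$ approximates each $\ell_j$ on $B(0,C_0L)$ by a polynomial of degree $2n^4$, with $C^1$ error at most $e^{-n^3}$. The entries in (5) are at most $\|\ell_j\|_{\mathcal H}\le e^n$ in modulus. So on our set the resulting polynomial map has Jacobian at least $\frac12e^{cm\lambda^2}$ in modulus and takes values in a cube of side $5n$. By Bézout's theorem each value has at most $(2n^4)^m$ nondegenerate preimages. The area formula bounds the volume by $2(10n^5)^me^{-cm\lambda^2}$.

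The density of each $x_i$ is at most $\|f\|_\infty L^{-d}\le1$. Integrating the other coordinates of the points involved in $B$ costs a factor at most $(2C_0L)^{dm}$. There are at most $n^{Cm}e^{\Omega^2}$ choices of the index set, $B$, $J$ and $a$, and $\Omega^2\le m$. So the total probability is at most $\sum_{m\ge m_*}e^{Cm\lambda-cm\lambda^2}\to0$.

*Step 4: from $T$ to $S$.* Suppose first that $\Omega<L^{4/5}$. If $S$ contained $m+1$ points that are $C_2/\Omega$-separated, some combination of their kernels with a unit coefficient vector would be orthogonal to $V_T$. By (a) its squared norm would be at most $(m+1)e^{-\Omega^2}$, contradicting (2) for large $C_2$. So $S$ is covered by $m$ balls of radius $C_2/\Omega$. By Lemma 1, whp each such ball contains at most $C\lambda$ sample points. Thus $N\le C\lambda m_*$.

Now suppose $\Omega=L^{4/5}$. For any set $T$ with $|T|\le m_*$, let

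$$A_T=\{x\in B(0,C_0L):D_T(x)^2\le e^{-\Omega^2}\}.$$

There is a polynomial $p$ of degree at most $k=\lceil CL^{3/2}\lambda\rceil$ that vanishes on $T/L$ and has $\sup_{B(0,C_0)}|p|=1$. Its coefficients are at most $C^k$, and $\|x^\nu\gamma\|_{\mathcal H}^2=\gamma(0)\,\nu!$. Dilation by $L$ multiplies the $\mathcal H$ norm by at most $L^{d/2}$. Hence $H=(p\gamma)(\cdot/L)$ has norm at most $n^{Ck}$. It is orthogonal to $V_T$, so $|p(x/L)|\le n^{Ck}e^{-\Omega^2/2}$ on $A_T$.

The Remez inequality [14] states that $\sup_{\mathcal B}|p|\le(4d|\mathcal B|/|\mathcal E|)^k\sup_{\mathcal E}|p|$ for any measurable subset $\mathcal E$ of a ball $\mathcal B$. So an independent sample point falls in $A_T$ with probability at most $n^Ce^{-\Omega^2/2k}\le n^{-3}$. The probability that some subset $T$ of the sample with $|T|\le m_*$ has $m_*$ further sample points in $A_T$ is therefore at most $2n^{2m_*}n^{-3m_*}$. By (a), whp $N\le2m_*$. ∎

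**Proof of Proposition 3.** Assume $G(z)\ne0$. Zeros are counted with multiplicity. We use two classical facts [15].

- *Descartes' rule.* A nonzero combination of translates of $\gamma$ has no more real zeros than its ordered coefficients have sign changes.
- A real analytic function whose values at $j+1$ ordered points alternate weakly in sign has at least $j$ zeros in the closed interval they span.

*Step 1: reduction to an extreme measure.* Let $Z=(\zeta_1\le\dots\le\zeta_p)$ list the real zeros of $G$. Consider the measures $\tau'$ on $\operatorname{supp}\tau$ whose signs agree weakly with those of $\tau$, such that $\|\tau'\|_{TV}=\|\tau\|_{TV}$ and $\gamma*\tau'$ vanishes on $Z$. They form a polytope defined by sign conditions and $p+1$ equations. So $|\gamma*\tau'(z)|$ is maximized at some $\tau^*$ with at most $p+1$ atoms. By Descartes' rule $\tau^*$ has exactly $p+1$ atoms, of alternating signs.

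If an interval contains $j$ of these atoms, then $G$ alternates weakly on at least $j-2k$ of them. So $G$ has at least $j-2k-1$ zeros there. Apply this to $(-\infty,t]$ and $(t,\infty)$. The number of atoms minus the number of zeros in $(-\infty,t]$ then lies between $-2k$ and $2k+1$.

In particular $(v,v+r]$ contains at least $15r^2+2$ atoms of $\tau^*$. Let $x$ be the rightmost of these, and let $U=(u_1<\dots<u_p)$ list all atoms of $\tau^*$ other than $x$. The counting functions of $U$ and $Z$ differ by at most $2k+1$. Every open interval of length $\kappa$ in $[z-1,x+1]$ contains at least $2k+2$ zeros, so none of them lies between $u_j$ and $\zeta_j$. Consequently

$$u_j>z+1\ \Rightarrow\ \zeta_j>z,\qquad\qquad u_j<x\text{ and }\zeta_j>z\ \Rightarrow\ \zeta_j-\kappa\le u_j.\tag{6}$$

*Step 2: the interpolation remainder.* Let $\mathcal R(x,\cdot\,;U,Z)$ be the function in $\gamma(\cdot-x)+V_U$ that vanishes on $Z$. It exists and is unique by Descartes' rule. Thus $|G(z)|\le\|\tau\|_{TV}|\mathcal R(x,z;U,Z)|$. The remainder has three properties.

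(i) If the points of $Z\cup\{z\}$ are distinct, then $\mathcal R(x,z;U,Z)=\mathcal R(z,x;Z,U)$. Both sides are the same Schur complement.

(ii) $\mathcal R(x,z;U,Z)=e^{\kappa(x-z)+\kappa^2/2}\,\mathcal R(x,z-\kappa;U,Z-\kappa)$. As a function of $z$, the right side lies in $\gamma(\cdot-x)+V_U$ and vanishes on $Z$.

(iii) $|\mathcal R(x,z;U,Z)|$ does not decrease when one node of $Z$ moves away from $z$, staying on the same side.

To prove (iii), let $Z^0$ consist of the other $p-1$ nodes, and let $g\in V_U$ be nonzero and vanish on $Z^0$. By Descartes' rule $g$ has no further zeros, so $\phi=\mathcal R(x,\cdot\,;U,Z)/g$ is analytic. The remainder with nodes $Z^0$ and $s$ is $g\cdot(\phi-\phi(s))$. It has at most $p$ zeros, so $\phi$ is injective and hence monotone. This gives (iii).

*Step 3: making the two node sets equal.* Choose distinct points $Y=(y_j)$ as follows.

- If $u_j>x$, then $\zeta_j>z$ by (6). Take $y_j$ far to the right.
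- If $u_j<x$ and $\zeta_j<z$, take $y_j$ far to the left.
- Otherwise take $y_j=u_j$.

By (6), each move $\zeta_j-\kappa\to y_j$ is away from $z-\kappa$. Each move $u_j\to y_j$ is away from $x$. Applying (ii), (iii), (i) and (iii) in turn gives

$$|\mathcal R(x,z;U,Z)|\le e^{\kappa(x-z+1)}|H(x)|,\qquad H=\mathcal R(z-\kappa,\cdot\,;Y,Y).$$

The function $H$ is the component of $\gamma(\cdot-z+\kappa)$ orthogonal to $V_Y$. So $\|H\|_{\mathcal H}\le1$ and $|H^{(q)}|\le\sqrt{(2q-1)!!}$ for every $q$. By (6), $Y$ contains all $u_j$ in $(v,x)$, so $H$ has at least $q=\lceil15r^2\rceil$ zeros within $r$ of $x$. The remainder formula for polynomial interpolation gives

$$|H(x)|\le\frac{r^q\sqrt{(2q-1)!!}}{q!}\le\Big(\frac{2er^2}q\Big)^{q/2}\le e^{-7r^2}.\qquad∎$$

**Proof of Theorem 2.** We may assume $n\ge L^{4/3}\lambda^3$. Put $R=L^{1/3}$ and $R_1=R\lambda^3$.

*Step 1: fixing the multiplier.* For $a\in[\alpha_*/2,2\alpha_*]$ let $\mu_a$ minimize $\frac12\|\mu'-\beta P\|_\gamma^2+a\mu'(\mathbb R)$ over nonnegative measures $\mu'$ on the sample. Let $F_a=\gamma*(\mu_a-\beta P)+a$. Then $(\mu_a,F_a)$ satisfies (1), and $\mu_\alpha=\mu$. Comparison with $\mu'=0$ gives $\mu_a(\mathbb R)\le CL^2$, so $\|\mu_a-\beta P\|_{TV}+a\le n^2$ and $F_a$ satisfies (3). From $\int(F_a-F_b)\,d(\mu_a-\mu_b)\le0$ we get $\|\mu_a-\mu_b\|_\gamma^2\le n^2|a-b|$. Hence

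$$\|F_a-F_b\|_\infty\le2n|a-b|^{1/2}.\tag{7}$$

*Step 2: general position.* Let $\psi=\gamma_1-\gamma_2$ and $s_\rho=1000\lambda/\rho^2$. Whp the sample is $n^{-4}$-separated and

$$\Big|\sum_i\psi\big((x_i-x_j)/\sqrt{s_\rho}\big)\Big|>n^{-20}\quad\text{for all }j\text{ and }\rho\in\{R,R_1\}.\tag{8}$$

Separation follows from a union bound. If (8) fails, then since $\psi(0)>0$, some term with $i\ne j$ has modulus at least $c/n$. Now $\psi'$ has three zeros, all simple, and $|\psi'|\ge|\psi|$ outside a bounded set. So $\{|\psi|\ge c/n,\ |\psi-b|\le n^{-20}\}$ has measure $O(n^{-10})$, uniformly in $b$. Condition on all points except $x_i$ and sum over the pairs $(i,j)$.

*Step 3: two local estimates.* On the event of Step 2 the following hold for all $a$.

(A) Let $\lambda\le\rho\le n$ and $|F_a(u)|\ge e^{-2\rho^2}$. Then fewer than $q=\lceil200\rho^2\rceil$ sample points in $[u-5\rho,u+5\rho]$ satisfy $F_a\le e^{-2000\rho^2\lambda}$.

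(B) Let $\rho\in\{R,R_1\}$ and $|F_a|\le e^{-\rho^2}$ on $[v-2\rho,v+2\rho]$. Then the open interval of length $h_\rho=1600\lambda/\rho$ centered at $v$ contains an atom of $\mu_a$.

If (A) fails, interpolate $F_a$ by a polynomial at $q$ such points. Cauchy's estimate and (3) give $|F_a^{(q)}|/q!\le n^2(e/q)^{q/2}$ on $\mathbb R$. This yields the contradiction

$$|F_a(u)|\le q(5\rho n^4)^{q}e^{-2000\rho^2\lambda}+n^2(25e\rho^2/q)^{q/2}<e^{-2\rho^2}.$$

For (B), let $|x-v|\le\rho$ and $|t|\le\rho/4$. In the half-disc of radius $\rho$ about $x$, the arc has harmonic measure at most $1/3$ at $x+it$. The two-constants theorem and (3) give $|F_a(x+it)|\le ne^{-\rho^2/2}$. So, for $s\in\{s_\rho,2s_\rho\}$,

$$|\gamma_s*(\mu_a-\beta P)(x)+a|=\Big|\int F_a(x+it)\gamma_{1-s}(t)\,dt\Big|\le ne^{-\rho^2/2}+Cn^2s^{-1/2}e^{-s\rho^2/32}\le n^{-25}.$$

Points at distance $h_\rho/4$ or more from $x$ contribute at most $n^{-30}$ to the convolution. Taking $x=v$ shows that some $x_j$ lies within $h_\rho/4$ of $v$. If the interval contains no atom, take $x=x_j$ and subtract the estimates for the two values of $s$. The result contradicts (8).

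*Step 4: an unlikely event.* Let $m=\lceil\lambda^{5/2}\rceil$ and $r=1/(20h_{R_1})\asymp R\lambda^2$. Fix a constant $C_1$, a value $a$, a set $B$ of $m$ indices, and $i,j\notin B$. Let $E(a,B,i,j)$ be the event that all of the following hold.

- The sample is $n^{-4}$-separated and $x_j-x_i\le C_1L$.
- For $l\in B$ we have $x_i+1\le x_l\le x_j-1$ and $F_a(x_l)\ge e^{-2000R^2\lambda}$.
- Every open interval of length $h_R$ in $[x_i,x_j+R_1]$ contains an atom of $\mu_a$.
- So does every open interval of length $h_{R_1}$ in $[x_j,x_j+R_1]$.

We claim that

$$\mathbb P\big(E(a,B,i,j)\big)\le(2me^{-r^2})^m.\tag{9}$$

Fix the points with indices outside $B$, which we call *common*. Let $y$ and $\tilde y$ be two values of $(x_l)_{l\in B}$ for which the event holds, and use tildes for the second sample. Put $\nu=\mu_a-\beta P$, $\tau=\nu-\tilde\nu$ and $G=\gamma*\tau=F_a-\tilde F_a$.

Both $\mu_a$ and $\tilde\mu_a$ are supported on common points. By (1), $\tau(\{x\})G(x)\le0$ at every common point. Also $G\le0$ at atoms of $\mu_a$ and $G\ge0$ at atoms of $\tilde\mu_a$, so each of the intervals above contains a zero of $G$.

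Apply Proposition 3 with $k=2m$, $h=h_R$, $v=x_j$, and $z$ any entry of $y$ or $\tilde y$. Since $\kappa L=O(R^2\lambda^{7/2})=o(r^2)$, we get $|G(z)|\le e^{-6.5r^2}$. Only these points contribute positively to $\|\tau\|_\gamma^2=\int G\,d\tau$. Therefore

$$\|G\|_\infty\le\|\tau\|_\gamma\le e^{-3r^2}.$$

Let $p(x)=e^{-(x-x_j)^2/2n^2}\prod_{l\in B}\sin^2((x-\tilde y_l)/n)$. By (1), $\int pF_a\,d\nu=-\beta\int pF_a\,dP$, and similarly with tildes. Subtracting gives

$$\int pF_a\,d\tau+\int pG\,d\tilde\nu=-\frac{\beta L}n\Big(\sum_{l\in B}(pF_a)(y_l)+\sum_{l\notin B}(pG)(x_l)\Big).$$

By (3), and (4) with $b=3/4$, we have $\|pF_a\|_{\mathcal H}\le Cn^3$. Hence $\sum_{l\in B}(pF_a)(y_l)\le n^5e^{-3r^2}$, and every term of this sum is nonnegative.

By separation, all but one entry of $\tilde y$ are at distance at least $n^{-4}/2$ from $y_l$. So $p(y_l)\ge n^{-11m}\operatorname{dist}(y_l,\tilde y)^2$. Together with the lower bound on $F_a(y_l)$, this shows that each $y_l$ is within $e^{-r^2}$ of an entry of $\tilde y$. The density of each $x_l$ is at most $1$, which proves (9).

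*Step 5: $F$ is nowhere too flat.* Since $mr^2\asymp R^2\lambda^{13/2}$ and $R_1^2=R^2\lambda^6$, we may sum (9) over all $B,i,j$ and all $a$ in a grid of mesh $e^{-3R_1^2}$. Whp none of these events occurs.

Suppose nevertheless that $|F|\le\frac12e^{-R_1^2}$ on some interval $[v-4R_1,v+4R_1]$. By (7), $|F_a|\le e^{-R_1^2}$ there for some grid point $a$. Let $u<v$ be maximal with $|F_a(u)|\ge e^{-R^2}$. It exists because $F_a\to a$ at infinity.

On $[u,v+4R_1]$ we have $|F_a|\le e^{-R^2}$, and hence $\beta\gamma*P\ge a/2$. Integrating gives $v-u\le CL$. Integrating over the middle third of $[u+4R,u+5R]$ shows that this interval contains at least $cRn/L\ge cR^2\lambda^3$ sample points. By (A), $m$ of them have $F_a>e^{-2000R^2\lambda}$. Let $B$ index these. By (B) there are atoms $x_i$ and $x_j$ within $1$ of $u+3R$ and $v$, and the two gap conditions hold. So $E(a,B,i,j)$ occurs if $C_1$ is large, which is a contradiction.

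Thus whp every interval of radius $4R_1$ contains a point where $|F|\ge e^{-2R_1^2}$. By (A), every interval of radius $R_1$ contains at most $CR_1^2$ points of $S$.

*Step 6: counting.* Call an interval $[l,l+1]$, $l\in\mathbb Z$, *heavy* if $F\le\alpha/2$ somewhere on it. Heavy intervals cover $S$. There are at most $CL$ of them, because $F\ge\alpha-\beta\gamma*P$ and $\sum_l\max_{[l,l+1]}\gamma*P\le CL$.

Consider a maximal run of $b$ consecutive heavy intervals. If $b>R_1$, it contains at most $CbR_1$ points of $S$ by Step 5. If $b\le R_1$, apply (A) with $\rho=\max\{b,\lambda\}$ at an endpoint of the run, where $F>\alpha/2$. This gives at most $C(b^2+\lambda^2)\le CbR_1$ points. Summing over runs gives $N\le CLR_1$. ∎

**Proof of Theorem 3.** As in [9] and [10, Lemma 3.1], we prove a weighted flatness estimate and then test with a band-limited function. Here the flatness comes from Bargmann's reproducing formula [16] and a sampling inequality.

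There are $b,c_0>0$ and a ball $\mathcal B$ of radius $2c_0L$ on which $\beta f(\cdot/L)\ge\alpha_*+3b$. Let

$$\Omega=\min\{\delta(n/\lambda)^{1/d}/L,\ L^{1/3}\},\qquad h=\eta/\Omega,$$

where $\eta$ is a small constant chosen below and $\delta$ is then taken small enough for Lemma 1. Whp every cell $Q$ of side $h$ has $P(Q)\le Ch^d$, with $C$ independent of $\eta$, and every cell meeting $\mathcal B$ has $\beta P(Q)\ge(\alpha+b)h^d$.

Fix a point within $c_0L$ of the center of $\mathcal B$ and move the origin there. We show that $S$ has a point within $C/\Omega$ of the origin. This gives $N\ge c(L\Omega)^d$, as required. Below, $\epsilon$ denotes any quantity bounded by $e^{-c\Omega^2}$. Such quantities absorb powers of $n$.

*Step 1: an almost positive form.* Let $W=L^{2/3}\ge\Omega^2$, $\omega(z)=e^{-z\cdot z/2W^2}$, $H=\omega F$ and $\nu=\mu-\beta P+\alpha\,dx$. Then $F=\gamma*\nu$. By (3) and (4), $|\widehat H|\le n^Ce^{-|\xi|^2/4}$. The formula

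$$H(y)=\iint H(s+it)\,\gamma(s-it-y)\,\gamma_{1/4}(t)\,ds\,dt$$

holds for exponentials by direct calculation, and hence for $H$ by Fourier inversion. Integrating it against $\nu$ gives

$$\int H\,d\nu=\iint\operatorname{Re}\omega(s+it)\,|F(s+it)|^2\,\gamma_{1/4}(t)\,ds\,dt.$$

The integrand has modulus at most $Cn^4e^{-|s|^2/2W^2-|t|^2/2}$. It can be negative only where $|s||t|\ge W^2$, and there $|s|^2/4W^2+|t|^2/4\ge W/2$. So $\int H\,d\nu\ge-\epsilon$. By (1),

$$\beta\int|H|\,dP\le\alpha\|H\|_1+\epsilon.\tag{10}$$

*Step 2: flatness.* Fix a Schwartz function $\phi$ with $\widehat\phi=1$ on the unit ball, and let $\phi_\Omega=\Omega^d\phi(\Omega\,\cdot)$. Then $\|H-H*\phi_\Omega\|_\infty\le\epsilon$. Also $\sum_Qh^d\operatorname{osc}_Q\phi_\Omega(\cdot-y)\le C\eta$ for all $y$. Summing over the cells that meet $\mathcal B$ therefore gives $\sum h^d\operatorname{osc}_QH\le C\eta\|H\|_1+\epsilon$. Since $L^2/W^2=W$, the other cells contribute at most $\epsilon$ to $\|H\|_1$. Hence

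$$\beta\int|H|\,dP\ge(\alpha+b)(1-C\eta)\|H\|_1-\epsilon.$$

For small $\eta$, (10) now yields $\|H\|_1\le\epsilon$. The geometric mean of our two bounds on $\widehat H$ is $|\widehat H|\le\epsilon e^{-|\xi|^2/8}$. By Fourier inversion, $|F(it)|\le|H(it)|\le\epsilon$ for $|t|\le\theta\Omega$, where $\theta\in(0,1)$ is a small constant.

*Step 3: finding an atom.* Let $\phi_0\ne0$ be a real Schwartz function with spectrum in $B(0,\frac12)$. Put

$$p(y)=(1-|y|^2/r_0^2)\,\phi_0(y)^2,\qquad g(y)=p(\theta\Omega y)\,\gamma(y).$$

Since $\int e^{it\cdot y}\gamma(y)\,d\nu(y)=e^{-|t|^2/2}F(it)$, Step 2 gives $|\int g\,d\nu|\le\epsilon$. Estimating cell by cell,

$$\int g\,d\mu\ge\int g\,(\beta\,dP-\alpha\,dy)-\epsilon\ge\frac{\gamma(0)}{(\theta\Omega)^d}\Big(b\int p_+-C\int p_--C\eta-o(1)\Big).$$

The right side is positive if we choose $r_0$ large and then $\eta$ small. Since $g\le0$ outside $B(0,r_0/\theta\Omega)$, this ball contains a point of $S$. ∎
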